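# On the Optimality of Leave-d-out Cross-validation and the Convergence Rate of the Sample Mean

Claude

*Autonomous unpublished manuscript*

**Abstract**

Squared error leave-$d$-out cross-validation is known to pick the better of two $\sqrt n$-differentiable estimators of a mean if the data have finite variance and the training size $r=n-d$ satisfies $r\to\infty$ and $r/n\to0$. We give a more general sufficient condition which requires no differentiability, no particular rate of convergence and no moments of the data. The estimators must have finite risks, and their normalized loss difference must be uniformly integrable. When $r/n\to0$ and a nondegeneracy assumption holds, the condition is also necessary, provided the data are symmetric or the estimators have equal means. For $\sqrt n$-differentiable estimators with equal means and unequal asymptotic variances, we determine for every distribution which sequences $r\to\infty$ with $\limsup r/n<1$ are risk optimal. Such a sequence exists if and only if $x^{2/3}P(|y|>x)\to0$. For Cauchy data these sequences are exactly those with $r=o(\sqrt n)$. The sufficient condition extends to incomplete splitting schemes, and to regression with errors independent of the covariates.

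**Keywords:** cross-validation, heavy tails, location estimation, risk optimality, splitting ratio, U-statistics

## 1 Introduction

Cross-validation (CV) compares estimators by fitting them to $r$ observations and predicting the other $d=n-r$. With squared error, the difference between two CV scores is a difference of estimation losses plus a cross-product term. Reliable selection depends on choosing $r$ so that the cross-product does not hide the difference in risk.

Stone (1977) found that leave-one-out CV cannot reliably choose between the mean and the median of a Normal sample. Shao (1993) obtained consistent selection of linear models by taking $r\to\infty$ and $r/n\to0$. Altman and Léger (1995, Theorem 3) proved that the same choice is risk optimal for $\sqrt n$-differentiable estimators of the mean of a distribution with finite variance. Yang (2007) treated general regression procedures, using one split or a vote among splits, and Lei (2025) streamlined and strengthened his result. Yang assumes bounded error variances, and requires that $d$ times the larger squared error at sample size $r$ tend to infinity. Under second moment conditions, Xu, Zheng and Yang (2026) derived limit laws for the difference of two $K$-fold scores. For heavy-tailed data the usual course has been to replace squared error by a robust or rank-based criterion (Ronchetti, Field and Blanchard, 1997; Cai, 2023).

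Here we keep squared error and ask exactly when the conclusion of Altman and Léger holds. On one split, the cross-product is the validation mean times the difference between the estimators. Averaging over splits shrinks the random part of the second factor by $\sqrt{r/n}$, and this can compensate for a sample mean that converges slowly or even diverges. Suppose that the estimators have equal means, that their risk gap and the variance of their difference are of order $r^{-2p}$, and that the sample mean converges at rate $n^q$, where $q$ may be negative. A split-by-split bound on the cross-product requires $r^{2p}=o(n^{2q})$. Under our integrability and nondegeneracy conditions, the exact requirement among sequences with $r/n\to0$ is
$$r^{2p+1}=o(n^{2q+1}).$$
The setting of Altman and Léger is $p=q=1/2$. Cauchy data have $q=0$, so squared error CV can succeed there although every prediction risk is infinite.

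Section 2 contains the results. Theorem 1 gives the sufficient condition for an arbitrary splitting scheme, and Theorem 2 gives the converse for leave-$d$-out CV. Theorem 3 treats $\sqrt n$-differentiable estimators with equal means without assuming $r/n\to0$, and yields the tail exponent $2/3$. Theorem 4 carries the sufficient condition over to regression. Three examples are worked out in Section 3, and Section 4 notes what remains open.

## 2 Optimality and Non-optimality of Leave-d-out Cross-validation

Let $y_1,\ldots,y_n$ be i.i.d. from an arbitrary distribution $F$, with sample mean $\bar y$. Let $\theta$ be the quantity to be estimated; it need not be the mean of $F$. The estimators $\hat\theta_1$ and $\hat\theta_2$ are symmetric in their arguments and have finite squared error risk at all large sample sizes. Throughout, $r=n-d\to\infty$ and $d\ge1$. For a subset $S\subset\{1,\ldots,n\}$ of size $r$, a superscript $S$ means that a statistic is computed from $\{y_i:i\in S\}$.

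A *splitting scheme* is a set of weights $w_S\ge0$ on these subsets, summing to 1 and not depending on the data. Its criterion is
$$CV_w(\hat\theta_j)=\sum_S w_S\,\frac1d\sum_{i\notin S}(y_i-\hat\theta_j^S)^2. \tag{1}$$
Equal weights on all subsets give leave-$d$-out CV. Define the *overlap* of the scheme by
$$\omega=\sum_{S,S'}w_Sw_{S'}\frac{|S\cap S'|}{r}=\frac1r\sum_{i=1}^n\Big(\sum_{S\ni i}w_S\Big)^2\ \ge\ \frac rn. \tag{2}$$
A single split has $\omega=1$, and leave-$d$-out CV has $\omega=r/n$.

Put
$$\delta^S=\hat\theta_1^S-\hat\theta_2^S,\qquad \ell^S=(\hat\theta_1^S-\theta)^2-(\hat\theta_2^S-\theta)^2,$$
$$b_r=E\delta^S,\qquad V_r=\operatorname{Var}\delta^S,\qquad \Delta_r=E\ell^S.$$

**Condition A** *For all large $r$ we have $\Delta_r>0$, and the variables $\ell^S/\Delta_r$, indexed by these $r$, are uniformly integrable.*

This holds, for instance, if each $r^p(\hat\theta_j^S-\theta)$ converges in distribution together with its second moment, and the limiting second moment is smaller for $j=2$. Let $D=CV_w(\hat\theta_1)-CV_w(\hat\theta_2)$. As in Altman and Léger, the criterion is called *asymptotically risk optimal* if $P(D>0)\to1$.

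In the next two displays, the lemmas and all proofs, we subtract $\theta$ from the data and the estimators, so that $\theta=0$. Then
$$D=Q-2C(\delta),\qquad Q=\sum_Sw_S\ell^S,\qquad C(g)=\sum_Sw_S\,g^S\,\frac1d\sum_{i\notin S}y_i. \tag{3}$$

We use the degenerate convergence criterion (Loève, 1977, Chapter VI) in the following form. Let $\psi_n(t)=nE\min(y^2/t^2,1)$ and $\mu(t)=E[y1(|y|\le t)]$. For any $t_n>0$,
$$\frac1{t_n}\sum_{i=1}^ny_i\xrightarrow{P}0\quad\text{if and only if}\quad \psi_n(t_n)+\frac{n|\mu(t_n)|}{t_n}\to0. \tag{4}$$
This statement and the limit results below also apply along subsequences of sample sizes.

Our first lemma measures the gain from averaging. Its first bound is the familiar one for incomplete U-statistics and subsample averages (Blom, 1976; Bühlmann and Yu, 2002). The second shows that the cross-product gains the same factor, although each observation serves for both training and validation.

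**Lemma 1** *Let $g^S$ be a symmetric statistic with mean $b$ and variance $V<\infty$. Let $\xi_i=\xi(y_i)$ have mean 0 and variance $v<\infty$. For every splitting scheme,*
$$\operatorname{Var}\Big(\sum_Sw_Sg^S\Big)\le\omega V, \tag{5}$$
$$E\Big(\sum_Sw_S\,g^S\frac1d\sum_{i\notin S}\xi_i\Big)^2\le\frac vd\,(b^2+3\omega V). \tag{6}$$

**Proof:** Let $m=|S\cap S'|$. Hoeffding (1948, Theorem 5.1) showed that $0\le\operatorname{Cov}(g^S,g^{S'})\le mV/r$, which gives (5).

For (6), consider the sum of $E(\xi_i\xi_kg^Sg^{S'})$ over $i\notin S$ and $k\notin S'$. There are at most $d$ terms with $i=k$, each at most $v(b^2+mV/r)$. A term with $i\ne k$ vanishes unless $i\in S'\setminus S$ and $k\in S\setminus S'$. The sum of these remaining terms is
$$E\Big[\Big(g^S\sum_{k\in S\setminus S'}\xi_k\Big)\Big(g^{S'}\sum_{i\in S'\setminus S}\xi_i\Big)\Big].$$
Given the observations in $S\cap S'$, the two factors are independent and have the same mean. By the Cauchy–Schwarz inequality, the square of this mean is at most $rv$ times the conditional variance of $g^S$. The display is therefore at most $rvV$.

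Averaging over $S$ and $S'$ bounds the left side of (6) by $(v/d)(b^2+\omega V+rV/d)$. If $r\le d$, then $r/d\le2r/n\le2\omega$ and (6) follows. If $r>d$, then $\omega>1/2$, and (6) follows from the bound $v(b^2+V)/d$ given by Minkowski's inequality. ∎

**Theorem 1** *Suppose Condition A holds, $\omega\to0$, and*
$$(\bar y-\theta)\,\frac{(b_r^2+\omega V_r)^{1/2}}{\Delta_r}\xrightarrow{P}0. \tag{7}$$
*Then $D/\Delta_r\xrightarrow{P}1$. In particular, $CV_w$ is asymptotically risk optimal.*

**Proof:** Truncate $\ell^S/\Delta_r$ at level $K$ and apply (5) to obtain
$$E|Q/\Delta_r-1|\le K\sqrt\omega+2E\big[|\ell^S/\Delta_r|\,1(|\ell^S|>K\Delta_r)\big].$$
Thus Condition A alone gives
$$Q=O_P(\Delta_r),\qquad\text{and}\qquad Q/\Delta_r\xrightarrow{P}1\ \text{ if }\omega\to0. \tag{8}$$

Let $\tau^2=b_r^2+\omega V_r$, which is positive because $\Delta_r>0$, and let $t=n\Delta_r/\tau$. By (7) and (4), $\psi_n(t)\to0$ and $n\mu(t)/t\to0$. Put $\xi_i=y_i1(|y_i|\le t)-\mu(t)$. Its variance is at most $t^2\psi_n(t)/n$. With probability at least $1-\psi_n(t)$, no $|y_i|$ exceeds $t$, and then
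$$C(\delta)=\mu(t)\sum_Sw_S\delta^S+\sum_Sw_S\,\delta^S\frac1d\sum_{i\notin S}\xi_i.$$
By Lemma 1, the second moments of the two terms on the right, divided by $\Delta_r^2=\tau^2t^2/n^2$, are at most $[n\mu(t)/t]^2$ and $3(n/d)\psi_n(t)$. Both tend to 0, since $d/n\to1$ by (2). Hence $C(\delta)=o_P(\Delta_r)$. ∎

**Remark 1** If $F$ has mean $\theta$ and finite positive variance, then (7) reads $b_r^2+\omega V_r=o(n\Delta_r^2)$. For $\sqrt n$-differentiable estimators with unequal asymptotic variances, Condition A holds, $b_r^2+V_r=O(1/r)$ and $\Delta_r\asymp1/r$. Theorem 1 therefore contains Theorem 3 of Altman and Léger. A finite family is handled by comparing its best member with each of the others.

**Remark 2** Few splits are needed. If $r$ divides $n$, training in turn on $n/r$ disjoint blocks already gives $\omega=r/n$. For $N$ subsets drawn independently and uniformly, $E\omega\le1/N+r/n$. The bounds of Lemma 1 are affine in $\omega$, so Theorem 1 holds for this random scheme with $1/N+r/n$ in place of $\omega$.

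We next show that (7) is sharp. From here through Corollary 2, the scheme is leave-$d$-out CV. Let $U_i(g)$ be the average of $g^S$ over the subsets not containing $i$. Then $nC(g)=\sum_iy_iU_i(g)$, and $U_i(g)$ is independent of $y_i$.

A square integrable symmetric statistic has a Hoeffding decomposition $g^S=\sum_{I\subset S}g_I$. Here $g_I$ depends only on the observations in $I$ and integrates to zero in each of them (see Efron and Stein, 1981). Define
$$v_k=\binom rkEg_{\{1,\ldots,k\}}^2,\qquad \pi_k=\binom rk\Big/\binom{n-1}k,\qquad J(g)=\sum_{k=0}^r(k+1)\pi_kv_k,$$
and note that $\sum_kv_k=E(g^S)^2$.

**Lemma 2** *With $\xi_i$ as in Lemma 1,*
$$EU_i(g)^2\le J(g),\qquad E\Big(\sum_i\xi_iU_i(g)\Big)^2\le nvJ(g). \tag{9}$$
*If $v_0=0$, then $J(g)\le(2r/d)E(g^S)^2$. If $v_0=v_1=0$ and $r/(n-1)\le3/4$, then $J(g)\le3[r/(n-1)]^2E(g^S)^2$.*

**Proof:** We have $U_i(g)=\sum_{I\not\ni i}\pi_{|I|}g_I$, so $EU_i(g)^2=\sum_k\pi_kv_k$. Also
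$$\sum_i\xi_iU_i(g)=\sum_{1\le|I|\le r+1}\pi_{|I|-1}\sum_{i\in I}\xi_i\,g_{I\setminus\{i\}}.$$
The inner sums for different $I$ are orthogonal. When $|I|=k+1$, the inner sum has second moment at most $(k+1)^2v\,v_k/\binom rk$. Since $(k+1)\binom n{k+1}=n\binom{n-1}k$, we obtain (9).

Now order $n-1$ objects at random, $r$ of them marked. Then $\pi_k$ is the probability that the first $k$ are marked. So $\sum_{k\ge1}\pi_k$ is the expected length of the initial marked run, which is $r/d$. As $\pi_k$ is nonincreasing, $(k+1)\pi_k\le2k\pi_k\le2r/d$ for $k\ge1$. The last claim follows from $\pi_k\le[r/(n-1)]^k$. ∎

The next lemma is the main step toward necessity. It shows that the cross-product is large and has the misleading sign with nonvanishing probability. No regularity of the tails of $F$ is assumed.

**Lemma 3** *Suppose that*
$$\delta^S=b+\frac{\kappa(n-1)}{r\sqrt n}\sum_{i\in S}h(y_i)+e^S, \tag{10}$$
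*where $b$, $\kappa>0$, $h$ and $e$ may depend on $n$. Put $\tau^2=b^2+\kappa^2$ and assume:*

*(a) $Eh=0$, $Eh^2=1$, and $E[h^21(|h|>\epsilon\sqrt n)]\to0$ for every $\epsilon>0$;*

*(b) $J(e)=o(\tau^2)$;*

*(c) $\limsup|\operatorname{Corr}[h(y),\,y1(|y|\le T_n)]|<1$ whenever $T_n\to\infty$;*

*(d) either $F$ is symmetric about 0, or $b=O(\kappa)$.*

*If $t_n>0$ and $\sum_iy_i/t_n$ does not tend to 0 in probability, then $\limsup P[nC(\delta)>\tau t_n]>0$.*

**Proof:** *Step 1: an expansion.* Let $T=T_n$ satisfy $\psi_n(T)\le1$, and fix $\eta\in(0,1]$. Call $y_i$ *large* if $|y_i|>\eta T$. Write
$$y_i'=y_i1(|y_i|\le\eta T),\qquad \mu=Ey',\qquad L=\sum_{y_i\text{ large}}|y_i|,$$
$$W=n^{-1/2}\sum_ih(y_i),\qquad X=(b+\kappa W)/\tau.$$
Then $nP(|y|>\eta T)\le\eta^{-2}$ and $nEy'^2\le T^2$. In particular, $\sqrt n\,|E(y'h)|\le T$. We claim that
$$\frac{nC(\delta)}\tau=X\sum_iy_i-\frac\kappa\tau\sqrt n\,E(y'h)+o_P(1)\,(T+n|\mu|+L). \tag{11}$$
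By (10),
$$nC(\delta)=\tau X\sum_iy_i-\frac\kappa{\sqrt n}\sum_iy_ih(y_i)+\sum_iy_iU_i(e).$$

Consider the middle term. By (a), $\max_i|h(y_i)|=o_P(\sqrt n)$, so the large observations contribute $o_P(\kappa)L$. For the others, $n^{-1/2}\sum_iy_i'h(y_i)$ has mean $\sqrt nE(y'h)$. Its variance is at most
$$E(y'^2h^2)\le\epsilon^2T^2+T^2E[h^21(|h|>\epsilon\sqrt n)]$$
for every $\epsilon>0$, and so is $o(T^2)$.

Consider the last term. Since $y_i$ and $U_i(e)$ are independent, the probability that $|U_i(e)|>\epsilon\tau$ for some large $y_i$ is at most $\eta^{-2}J(e)/(\epsilon\tau)^2\to0$. So the large observations contribute $o_P(\tau)L$. Writing $y_i'=\mu+\xi_i$ and using (9), we see that $\sum_iy_i'U_i(e)$ has $L^2$ norm at most $(n|\mu|+T)J(e)^{1/2}$. This proves (11).

*Step 2: choice of $T$ and $\eta$.* By (4), we may pass to a subsequence on which $\psi_n(t_n)+n|\mu(t_n)|/t_n$ is bounded away from 0. Let $T$ be the smallest number $T\ge t_n$ with $\psi_n(T)\le1$. Since $F$ is nondegenerate, $T\to\infty$. Either $T=t_n$ or $\psi_n(T)=1$, so
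$$\liminf\,[\psi_n(T)+n|\mu(T)|/T]>0. \tag{12}$$
It suffices to bound $P[nC(\delta)/\tau>T]$ away from 0 on a further subsequence.

If $\limsup nP(|y|>\eta T)>0$ for some $\eta\in(0,1]$, fix such an $\eta$ and pass to a subsequence on which this quantity has a positive limit. Otherwise take $\eta=1$. Passing to a subsequence again, assume that
$$nP(\pm y>\eta T)\to\lambda_\pm,\qquad b/\tau\to\beta,\qquad\kappa/\tau\to\gamma,$$
$$\psi_n(T)\to\psi,\qquad n\mu/T\to\nu\in[-\infty,\infty].$$
Here $\beta^2+\gamma^2=1$. By (d), $\gamma=0$ is possible only if $F$ is symmetric, and then $\nu=0$ and $\lambda_+=\lambda_-$.

Let $N_\pm$ count the large observations of each sign. For every $\epsilon>0$,
$$n^{-1/2}E[|h|1(|y|>\eta T)]\le\epsilon P(|y|>\eta T)+(\epsilon n)^{-1}E[h^21(|h|>\epsilon\sqrt n)],$$
so the left side is $o(1/n)$. Hence, for real $u$ and $|z_\pm|\le1$,
$$E\Big[e^{\mathrm iuh/\sqrt n}z_+^{1(y>\eta T)}z_-^{1(y<-\eta T)}\Big]=1+\frac{-u^2/2+\lambda_+(z_+-1)+\lambda_-(z_--1)+o(1)}n.$$
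Therefore $X$, $N_+$ and $N_-$ converge jointly to independent limits. These are $\beta+\gamma Z$, with $Z$ standard Normal, and Poisson variables with means $\lambda_\pm$.

*Step 3: three cases.* Suppose first that $|\nu|=\infty$, so that $\gamma>0$. The event that no observation is large and $\operatorname{sign}(\nu)X>1$ has positive limiting probability. On this event $\sum_iy_i=n\mu+O_P(T)$, and (11) gives $nC(\delta)/\tau=n\mu[X+o_P(1)]$. This exceeds $T$, apart from an event of probability tending to 0.

Suppose next that $\nu$ is finite and $\lambda_++\lambda_->0$. Choose a sign $s$ such that $\lambda_s>0$ and
$$p_0=P[s(\beta+\gamma Z)>1/2]>0.$$
If $\gamma>0$, any sign with $\lambda_s>0$ will do. If $\gamma=0$, take $s=\beta$. Put $M=|\nu|+2/\sqrt{p_0}$, and fix an integer $k$ with $k\eta>2M+9$.

Let $\mathcal E$ be the event that exactly $k$ observations are large and all of them have sign $s$. It has positive limiting probability, and $P(sX>1/2\mid\mathcal E)\to p_0$. Given $\mathcal E$, the sum of the other observations has mean $[\nu+o(1)]T$ and variance at most $[1+o(1)]T^2$. It therefore exceeds $MT$ in absolute value with conditional probability at most $p_0/4+o(1)$. So, with probability bounded away from 0, we have $L\ge k\eta T$, $sX>1/2$ and $s\sum_iy_i\ge L-MT$, while the last term of (11) is at most $(L+T)/4$ in absolute value. Then
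$$\frac{nC(\delta)}\tau\ge\frac{L-MT}2-T-\frac{L+T}4>T.$$

Suppose finally that $\nu$ is finite and $\lambda_+=\lambda_-=0$. Then $\eta=1$ and $nP(|y|>\epsilon T)\to0$ for every $\epsilon>0$. Take a subsequence on which $\sqrt nE(y'h)/T\to\rho$. By the bivariate Lindeberg theorem, $(\sum_iy_i/T,W)$ converges to $(\nu+G,Z)$, where $(G,Z)$ is centered Normal, $\operatorname{Var}G=\psi$ and $\operatorname{Cov}(G,Z)=\rho$. By (11),
$$\frac{nC(\delta)}{\tau T}\xrightarrow{D}(\nu+G)(\beta+\gamma Z)-\gamma\rho.$$
If $\psi>0$, then (c) implies that $(G,Z)$ has full support in the plane, so the limit is unbounded above. If $\psi=0$, then $\nu\ne0$ by (12). Hence $\gamma>0$ and the limit is a nondegenerate Normal variable. In both cases the limit exceeds 1 with positive probability. ∎

To apply the lemma, let $\phi_r(y)=E(\delta^S\mid y_i=y)-b_r$ for $i\in S$.

**Condition B** *For all large $r$ we have $V_r>0$, and the variables $(\delta^S-b_r)^2/V_r$ are uniformly integrable. Moreover,*
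$$\liminf_{r\to\infty}\frac{rE\phi_r^2}{V_r}>0,\qquad\limsup_{r,T\to\infty}\big|\operatorname{Corr}[\phi_r(y),\,y1(|y|\le T)]\big|<1,$$
*where the data are measured from $\theta$.*

The first inequality asks only that the linear projection of $\delta^S$ carry a fixed fraction of its variance. It is a form of the incrementality condition of Wager and Athey (2018). The second resembles the correlation condition in Theorem 2 of Altman and Léger.

**Theorem 2** *Suppose Conditions A and B hold and $r/n\to0$. Suppose also that either $F$ is symmetric about $\theta$, or $b_r^2=O(rV_r/n)$. Then leave-$d$-out CV is asymptotically risk optimal if and only if*
$$(\bar y-\theta)\,\frac{(b_r^2+rV_r/n)^{1/2}}{\Delta_r}\xrightarrow{P}0. \tag{13}$$

**Proof:** Sufficiency is Theorem 1. For necessity, write $\|\phi_r\|$ for the $L^2$ norm and use (10) with
$$b=b_r,\qquad h=\phi_r/\|\phi_r\|,\qquad\kappa=r\sqrt n\,\|\phi_r\|/(n-1).$$
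Since $rE\phi_r^2\le V_r$, Condition B gives $\kappa^2\asymp rV_r/n$. Conditions (c) and (d) of Lemma 3 hold by assumption. The remainder $e$ has $v_0=v_1=0$, so $J(e)=O(r^2V_r/n^2)=o(\kappa^2)$ by Lemma 2. This is (b).

For (a), put $H=\{y:|h(y)|>\epsilon\sqrt n\}$, $u=E(h^21_H)$ and $Y=\sum_{i\in S}h(y_i)1_H(y_i)$. Then
$$P(Y\ne0)\le rP(H)\le r/(\epsilon^2n)\to0,\qquad EY^2\le ru[1+rP(H)].$$
By the Cauchy–Schwarz inequality and uniform integrability,
$$r\|\phi_r\|u=E[(\delta^S-b_r)1(Y\ne0)\,Y]\le o(V_r^{1/2})\,(ru)^{1/2}.$$
As $r\|\phi_r\|^2/V_r$ is bounded away from 0, it follows that $u\to0$.

If (13) fails, apply Lemma 3 with $t_n=n\Delta_r/\tau$ to get $\limsup P[C(\delta)>\Delta_r]>0$. By (3) and (8), $\limsup P(D<0)>0$. ∎

**Corollary 1** *Suppose Conditions A and B hold, $b_r=0$, and $\Delta_r\asymp V_r\asymp r^{-2p}$. Suppose $n^q(\bar y-\theta)$ converges in distribution to a limit that is not identically 0. If $r/n\to0$, then leave-$d$-out CV is asymptotically risk optimal if and only if $r^{2p+1}=o(n^{2q+1})$.*

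**Proof:** The left side of (13) is $n^q(\bar y-\theta)$ times a number of exact order $r^{p+1/2}/n^{q+1/2}$. ∎

We now return to the class studied by Altman and Léger, where we can dispense with Condition B and with the assumption $r/n\to0$. The estimators are *$\sqrt n$-differentiable* if
$$\hat\theta_j^S=\theta+\frac1r\sum_{i\in S}h_j(y_i)+R_{r,j},\qquad Eh_j=0,\quad Eh_j^2=\sigma_j^2<\infty,\quad ER_{r,j}^2=o(1/r). \tag{14}$$
We allow any sequence $r\to\infty$ for which
$$ER_{r,j}^2=o\big(d/(rn)\big),\qquad j=1,2. \tag{15}$$
This is automatic if $\limsup r/n<1$. Shao and Wu (1989) used a remainder condition of this kind for the delete-$d$ jackknife.

**Theorem 3** *Let $F$ be arbitrary. Suppose (14) and (15) hold, $\sigma_1^2>\sigma_2^2$, and $b_r=0$ for all large $r$. Then leave-$d$-out CV is asymptotically risk optimal if and only if at least one of the following holds:*

*(i) $r(\bar y-\theta)/\sqrt n\xrightarrow{P}0$;*

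*(ii) $h_1(y)+h_2(y)-2(y-\theta)=c[h_1(y)-h_2(y)]$ almost surely, for a constant $c\ge0$ satisfying*
$$c\operatorname{Var}(h_1-h_2)\limsup(r/n)\le\sigma_1^2-\sigma_2^2.$$

**Proof:** Put $a=h_1-h_2$ and $\sigma_a^2=Ea^2>0$. Each $\sqrt r\,\hat\theta_j^S$ converges in distribution together with its second moment. So Condition A holds, $r\Delta_r\to\sigma_1^2-\sigma_2^2$ and $rV_r\to\sigma_a^2$.

Since $F$ is nondegenerate, (4) shows that $\sqrt n\,\bar y$ does not tend to 0 in probability along any subsequence. Thus (i) forces $r/n\to0$, and Theorem 1 shows that (i) is sufficient.

Representation (10) holds with $b=0$, $h=a/\sigma_a$, $\tau=\kappa=\sigma_a\sqrt n/(n-1)$ and $e=R_{r,1}-R_{r,2}$. As $Ee=0$, Lemma 2 and (15) give $J(e)=o(1/n)$. So (a), (b) and (d) of Lemma 3 hold.

*Infinite variance.* Here (ii) is impossible. To check (c), let $y'=y1(|y|\le T)$, so that $\|y'\|\to\infty$ as $T\to\infty$. For every square integrable $g$ and every $K$,
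$$|E(y'g)|\le KE|g|+\|y'\|\,\|g1(|y|>K)\|.$$
Hence $E(y'g)=o(\|y'\|)$. Taking $g=1$ and $g=h$ shows that the correlation in (c) tends to 0.

Suppose (i) fails. Take a subsequence on which $P(r|\bar y|/\sqrt n>\epsilon)\ge\epsilon$ for some $\epsilon>0$, and on which $r/n\to\lambda$. If $\lambda=0$, apply Lemma 3 with $t_n=n\Delta_r/\tau\asymp n^{3/2}/r$. Together with (8), this gives $\limsup P(D<0)>0$.

If $\lambda>0$, let $t_n$ solve $\psi_n(t_n)=1$. Then $t_n\to\infty$ and $t_n^2/n=E\min(y^2,t_n^2)\to\infty$, so $\tau t_n\to\infty$. By (4) and Lemma 3, $\limsup P[nC(\delta)>\tau t_n]>0$. Since $nQ=O_P(1)$ by (8), again $\limsup P(D<0)>0$.

*Finite variance.* Let $\mu_0=Ey$, and let bars denote sample averages. Computing the linear part exactly and applying (9) to $e$, we find
$$C(\delta)=\frac{n\bar y\bar a-\overline{ya}}{n-1}+\mu_0\,o_P(n^{-1/2})+o_P(n^{-1}).$$

If $\mu_0\ne0$, then (ii) is impossible and (i) says that $r=o(\sqrt n)$. Suppose this fails, and take a subsequence on which $r\ge\epsilon\sqrt n$ and $r/n$ converges. By (8), $\sqrt nQ$ is at most a constant plus $o_P(1)$. But $\sqrt nC(\delta)$ converges to $N(0,\mu_0^2\sigma_a^2)$, so CV is not risk optimal.

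If $\mu_0=0$, then (i) says that $r/n\to0$, and it remains to examine subsequences on which $r/n\to\lambda\in(0,1]$. Dropping the remainders in (14) changes $Q$ by $o_P(1/r)$. By the variance formula for sampling without replacement, the average over $S$ of $[r^{-1}\sum_{i\in S}h_j(y_i)]^2$ is $\bar h_j^2+(1/r-1/n)s_j^2$, where $s_j^2$ is the sample variance of the $h_j(y_i)$. Put $\tilde a=h_1+h_2-2y$. The central limit theorem gives
$$nD\xrightarrow{D}\frac{\sigma_1^2-\sigma_2^2}\lambda+Z_aZ_{\tilde a}-E(a\tilde a), \tag{16}$$
where $(Z_a,Z_{\tilde a})$ is centered Normal with the covariance matrix of $(a,\tilde a)$.

The limit is unbounded below unless $\tilde a=ca$ with $c\ge0$. In that case it equals $(\sigma_1^2-\sigma_2^2)/\lambda-c\sigma_a^2+cZ_a^2$. This is almost surely positive if $c\sigma_a^2\lambda\le\sigma_1^2-\sigma_2^2$, and is negative with positive probability otherwise. Applying this to every limit point of $r/n$ completes the proof. ∎

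**Corollary 2** *Suppose (14) holds, $\sigma_1^2>\sigma_2^2$, and $b_r=0$ for all large $r$. Then leave-$d$-out CV is asymptotically risk optimal for some sequence $r\to\infty$ satisfying (15) if and only if*
$$x^{2/3}P(|y|>x)\to0\quad\text{as }x\to\infty.$$
*When this holds, the sequence can be chosen with $r/n\to0$.*

**Proof:** The tail condition is unaffected by a shift of the data. If it holds, then with $t=n^{3/2}$,
$$\psi_n(t)+\frac{n|\mu(t)|}t\le\frac2{\sqrt n}\int_0^{t}P(|y|>x)\,dx\to0.$$
By (4), $\bar y/\sqrt n\xrightarrow{P}0$. So (i) holds, with $r/n\to0$, if $r\to\infty$ slowly enough.

Conversely, (ii) implies finite variance. Condition (i) implies $\bar y/\sqrt n\xrightarrow{P}0$, and hence $nP(|y|>n^{3/2})\to0$ by (4). Since $P(|y|>x)$ is monotone, the tail condition follows in either case. ∎

**Remark 3** The assumption $b_r=0$ holds whenever $F$ is symmetric about $\theta$ and both estimators are equivariant under translation and reflection. This covers the usual comparisons among medians, symmetrically trimmed means and M-estimators with odd score.

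**Remark 4** Quadratic limits like (16) are familiar under finite variance; see Zhang (1993), Yang (2007, Proposition 1) and Xu, Zheng and Yang (2026). The terms of (16) also correspond to those in the expansion used by Altman and Léger. We need the explicit form in order to identify the exceptional case (ii).

The sufficient condition is not special to location. Let $z_i=(x_i,y_i)$ be i.i.d. with $y_i=f(x_i)+\varepsilon_i$, where $\varepsilon_i$ is independent of $x_i$ and has an arbitrary distribution. Let $\hat f_1$ and $\hat f_2$ be symmetric procedures with finite risk at a new covariate $x_0$, and use $\hat f_j^S(x_i)$ as the prediction in (1). Set $\delta^S=\hat f_1^S-\hat f_2^S$ and $\ell^S=(\hat f_1^S-f)^2-(\hat f_2^S-f)^2$, and let
$$\Delta_r=E\ell^S(x_0),\qquad b_r^2=E\{[E(\delta^S(x_0)\mid x_0)]^2\},\qquad V_r=E\operatorname{Var}(\delta^S(x_0)\mid x_0).$$

**Theorem 4** *In this regression model, suppose Condition A holds for $\ell^S(x_0)$, $\omega\to0$, and $\bar\varepsilon\,(b_r^2+\omega V_r)^{1/2}/\Delta_r\xrightarrow{P}0$. Then $D/\Delta_r\xrightarrow{P}1$.*

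**Proof:** Write $M(g)=\sum_Sw_Sd^{-1}\sum_{i\notin S}g^S(x_i)$. Then $D=M(\ell)-2C$, where
$$C=\sum_Sw_S\frac1d\sum_{i\notin S}\varepsilon_i\delta^S(x_i).$$
Define $b^2$ and $V$ for $g$ as they were defined for $\delta$. Apply (5) to the integral of $g^S$ over the covariate distribution, and Minkowski's inequality to the deviations from that integral. This gives
$$\|M(g)-Eg^S(x_0)\|\le(\omega V)^{1/2}+[(b^2+V)/d]^{1/2}.$$
Truncation then gives $M(\ell)/\Delta_r\xrightarrow{P}1$, as in (8). Since $d\omega\ge dr/n\ge1/2$, we also get $\|M(\delta)\|\le3\tau$, where $\tau^2=b_r^2+\omega V_r$.

We next verify (6) with summands $\xi_i\delta^S(x_i)$, where $\xi_i=\xi(\varepsilon_i)$ has mean 0 and variance $v$. Let $I=S\cap S'$ and $m=|I|$. The terms with $i=k$ are bounded as in Lemma 1 after conditioning on $x_i$. The other terms again vanish unless $i\in S'\setminus S$ and $k\in S\setminus S'$. For fixed $x$, put
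$$\Gamma(z_I,z_k;x)=E[\delta^S(x)\mid z_I,z_k]-E[\delta^S(x)\mid z_I].$$
Integrating out the remaining observations gives
$$E[\xi_i\delta^S(x_i)\,\xi_k\delta^{S'}(x_k)]=E[\xi_i\Gamma(z_I,z_k;x_i)\,\xi_k\Gamma(z_I,z_i;x_k)].$$
The subtracted conditional means contribute nothing, because each resulting term contains a centered factor $\xi_i$ or $\xi_k$ independent of its other factors.

By the Cauchy–Schwarz inequality, the right side is at most $vE\Gamma(z_I,z_k;x_0)^2$. For fixed $x$, the $r-m$ variables $\Gamma(z_I,z_k;x)$, $k\in S\setminus S'$, are projections of $\delta^S(x)-E\delta^S(x)$ on mutually orthogonal subspaces. Hence $E\Gamma(z_I,z_k;x_0)^2\le V_r/(r-m)$. The $(r-m)^2$ terms therefore total at most $rvV_r$, and (6) follows as before.

Finally, truncate the errors at $t=n\Delta_r/\tau$. The last paragraph of the proof of Theorem 1, with $M(\delta)$ in place of $\sum_Sw_S\delta^S$, shows that $C=o_P(\Delta_r)$. ∎

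**Remark 5** Suppose the errors are centered with finite variance, and $b_r^2+V_r=O(\Delta_r)$. The analogue of Yang's (2007) splitting condition is $d\Delta_r\to\infty$, and it implies the last hypothesis of Theorem 4. When $b_r=0$, that hypothesis needs only $d\Delta_r/\omega\to\infty$. Theorem 4 also admits errors with no variance or mean. Yang ranks procedures by loss in probability and does not need $\omega\to0$, so neither theorem contains the other.

## 3 Examples

In each example we take $\theta=0$.

**Cauchy data.** Let $\hat\theta_1$ be the average of the two sample quartiles, defined symmetrically, and let $\hat\theta_2$ be the median. Suppose $F$ has a positive continuous density and a finite absolute moment of some positive order. Then a sample quantile has the usual linear expansion with remainder $o_P(r^{-1/2})$ (Ghosh, 1971), and its standardized moments converge (Bickel, 1967). Together these give the remainder bound in (14).

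For the standard Cauchy distribution,
$$h_1(y)=\pi\operatorname{sign}(y)1(|y|>1),\qquad h_2(y)=(\pi/2)\operatorname{sign}(y),$$
so $\sigma_1^2=\pi^2/2$ and $\sigma_2^2=\pi^2/4$. Since $\bar y$ is standard Cauchy, Theorem 3 shows that, among sequences with $\limsup r/n<1$, leave-$d$-out CV is risk optimal exactly when $r=o(\sqrt n)$. By Remark 2, $N$ random splits then suffice if $N/r\to\infty$.

A single split fails for every $r\to\infty$. There $D=\delta^S(\hat\theta_1^S+\hat\theta_2^S-2Y)$, where the validation mean $Y$ is standard Cauchy and independent of the training data. Hence $P(D>0)\to1/2$.

For a symmetric stable law of index $\alpha<2$, $\bar y$ has the distribution of $n^{1/\alpha-1}y_1$. For any estimators and sequence $r$ covered by Theorem 3, the exact condition is therefore $r=o(n^{3/2-1/\alpha})$. It can be met only if $\alpha>2/3$.

**Uniform data.** Let $F$ be uniform on $[-1,1]$. Let $\hat\theta_1$ be the sample maximum minus $(r-1)/(r+1)$, and let $\hat\theta_2$ be the midrange. Both are unbiased, and neither is asymptotically Normal. With $u=(1+y)/2$, direct calculation gives
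$$\Delta_r=V_r=\frac{2(r-1)}{(r+1)^2(r+2)},\qquad\phi_r(y)=\frac1r\Big[u^r+(1-u)^r-\frac2{r+1}\Big].$$
Thus $rE\phi_r^2/V_r\to1/2$, and $\phi_r$ is even and so uncorrelated with $y$. The variables $r\hat\theta_j^S$ have bounded fourth moments, so Conditions A and B hold.

Corollary 1 applies with $p=1$ and $q=1/2$. Among sequences with $r/n\to0$, leave-$d$-out CV is risk optimal exactly when $r=o(n^{2/3})$. Shao's condition $r=o(n)$ is not sufficient here. The split-by-split condition $d\Delta_r\to\infty$, which is $r=o(\sqrt n)$, is not necessary.

**Normal data.** Let $F$ be standard Normal, $\hat\theta_1$ the median and $\hat\theta_2$ the mean. Then $h_1(y)=\sqrt{\pi/2}\operatorname{sign}(y)$ and $h_2(y)=y$. Condition (ii) holds with $c=1$, because $\operatorname{Var}(h_1-h_2)=\pi/2-1=\sigma_1^2-\sigma_2^2$. Leave-$d$-out CV thus selects the mean with probability tending to 1 whenever $r\to\infty$ and $\limsup r/n<1$. In Stone's problem it is enough to delete any fixed fraction of the data.

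If the median is replaced by the linear statistic $r^{-1}\sum_{i\in S}h_1(y_i)$, then (15) holds for every $d$, and even leave-one-out CV is risk optimal. The two estimators have correlation $\sqrt{2/\pi}$. The non-optimality statement for fixed $d$ in Corollary 1 of Altman and Léger (1995) therefore needs a further hypothesis that excludes (ii).

## 4 Conclusion

Squared error CV does not need a finite prediction risk in order to compare estimation risks. The squares of the observations cancel from the comparison, and averaging over splits shrinks the cross-product that remains. Under Condition A and vanishing overlap, this leads to the single requirement (7). Under the assumptions of Theorem 2, that requirement cannot be weakened. For $\sqrt n$-differentiable estimators with equal means, the finite variance assumption of Altman and Léger can be replaced, for suitable $r$, by $x^{2/3}P(|y|>x)\to0$. No weaker tail condition will do for sequences satisfying (15).

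Our converse results concern complete leave-$d$-out CV in the location problem. We have not proved them for incomplete schemes or for regression, and Theorem 3 covers $r/n\to1$ only under (15). Infinite families of estimators would require a uniform version of Lemma 1. Finally, the exponent $2/3$ belongs to the squared error criterion, and places no limit on bootstrap or robust selection criteria.

## References

Altman, N. and Léger, C. (1995). On the optimality of prediction based selection criteria and the convergence rates of estimators. Report BU-1230-MB, Biometrics Unit, Cornell University.

Bickel, P. J. (1967). Some contributions to the theory of order statistics. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.* **1** 575–591.

Blom, G. (1976). Some properties of incomplete U-statistics. *Biometrika* **63** 573–580.

Bühlmann, P. and Yu, B. (2002). Analyzing bagging. *Ann. Statist.* **30** 927–961.

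Cai, Z. (2023). Robust model selection with application in single-cell multiomics data. arXiv:2305.05714.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9** 586–596.

Ghosh, J. K. (1971). A new proof of the Bahadur representation of quantiles and an application. *Ann. Math. Statist.* **42** 1957–1961.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19** 293–325.

Lei, J. (2025). A modern theory of cross-validation through the lens of stability. arXiv:2505.23592.

Loève, M. (1977). *Probability Theory I*, 4th ed. Springer, New York.

Ronchetti, E., Field, C. and Blanchard, W. (1997). Robust linear model selection by cross-validation. *J. Amer. Statist. Assoc.* **92** 1017–1023.

Shao, J. (1993). Linear model selection by cross-validation. *J. Amer. Statist. Assoc.* **88** 486–494.

Shao, J. and Wu, C. F. J. (1989). A general theory for jackknife variance estimation. *Ann. Statist.* **17** 1176–1197.

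Stone, M. (1977). Asymptotics for and against cross-validation. *Biometrika* **64** 29–35.

Wager, S. and Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. *J. Amer. Statist. Assoc.* **113** 1228–1242.

Xu, X., Zheng, D. and Yang, Y. (2026). Cross-validation inference for comparing procedures with similar predictive performance. arXiv:2612.26897.

Yang, Y. (2007). Consistency of cross validation for comparing regression procedures. *Ann. Statist.* **35** 2450–2473.

Zhang, P. (1993). Model selection via multifold cross validation. *Ann. Statist.* **21** 299–313.
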